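# Path Regularized Parallel ReLU Networks at Every Depth: Exact Convex Programs and a Semidefinite Barrier at Four Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex reformulations make it possible to train some neural networks to certified global optimality. Ergen and Pilanci found such a reformulation, a second-order cone program, for path regularized parallel ReLU networks with three layers, and left the corresponding program for deeper networks open. We give an exact finite-dimensional convex program at every depth. For $n$ samples of fixed rank $r$ and sub-networks of fixed depth $L$ and width $m$, it has $O(n^D)$ blocks of constant dimension, where $D=mr-1+(L-3)m(m-1)$. We then compute an $\varepsilon$-optimal network in time $n^D$ times a fixed polynomial in the input length and $\log(1/\varepsilon)$. The previously stated exponent grows exponentially with depth, whereas $D$ grows linearly. Finally, we prove that exact semidefinite formulations stop at three layers. For every $L\ge4$ and $m\ge3$, there is a data matrix for which no semidefinite program of any size represents the training problem.

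## 1 Introduction

The path norm [2] measures a ReLU network through the products of the weights along its input-output paths. Ergen and Pilanci [1] showed that penalizing this norm makes the training of three-layer parallel networks equivalent to a group sparse second-order cone program (SOCP). They stated a complexity bound for deeper networks and proposed deriving an equivalent convex program for them as future work. In this paper, we derive such a program, solve it with a much smaller exponent, and show that it cannot be replaced by an SOCP or a semidefinite program (SDP).

## 2 Parallel Neural Networks

A parallel network adds the outputs of $K$ sub-networks of the same shape. For large $K$, such models have no duality gap [3, 4]. Their dual problems, however, have infinitely many constraints, so strong duality alone gives neither a finite program nor an algorithm.

**Table 1:** Comparison with prior work for hidden width $m$ and data rank $r$. The $O(1)$ terms do not depend on $r$, $m$ or $L$.

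| | Depth | Exact program | Blocks | Exponent of $n$ in running time |
|---|---|---|---|---|
| [1, Thm. 1, Prop. 2] | $3$ | SOCP | $O(n^{(m+1)r})$ | $3(m+1)r$ |
| [1, Cor. 1] | any | not derived | – | $3r(1+m+\dots+m^{L-2})$ |
| [4] (another regularizer) | any | semi-infinite | – | – |
| **This paper** | $3$ | SOCP | $O(n^{mr-1})$ | $mr+O(1)$ |
| **This paper** | any | finite, in general not an SDP | $O(n^D)$ | $mr+(L-3)m(m-1)+O(1)$ |

**Notation and preliminaries:** The data matrix $X\in\mathbb R^{n\times d}$ has rank $r\ge1$, and $(x)_+=\max\{x,0\}$. Constants in $O(\cdot)$ depend only on $r$, $L$ and the widths. The *gauge* of a compact convex set $\mathcal C\ni0$ is $z\mapsto\inf\{t\ge0:z\in t\mathcal C\}$. A *spectrahedral shadow* is a set $\{v:\exists w,\ \mathcal M(v,w)\succeq0\}$, where $\mathcal M$ is an affine map into symmetric matrices.

For $L\ge3$, hidden widths $m_1,\dots,m_{L-1}$ and $K\ge n$, the network is

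$$f(X)=\sum_{k=1}^K\big((XW_{1k})_+\cdots W_{(L-1)k}\big)_+w_{Lk}.$$

The *path vector* of a sub-network lists the products of the weights along its paths. Its *path norm* $\mathcal R_k$ is the Euclidean norm of this vector.

### 2.1 Our Contributions

- We extend the convex equivalence in [1, Theorem 1] to every depth and every choice of widths (Theorem 1). For three layers we obtain an SOCP with a smaller bound on the number of blocks (Proposition 1).
- We give a training algorithm in the bit model whose exponent is linear in the depth (Theorem 2). We also show that a Lasso of polynomial size approximates the problem within a factor $1+\varepsilon$ (Corollary 1).
- We prove that for $L\ge4$, $m_1\ge3$ and $m_2\ge2$, some data matrices admit no exact SDP (Theorem 3).

### 2.2 Overview of Our Results

Let $\mathcal L(\cdot,y):\mathbb R^n\to[0,\infty)$ be convex and let $\beta>0$. The training problem is

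$$p_L^*=\min_{\text{weights}}\ \mathcal L(f(X),y)+\beta\sum_{k=1}^K\mathcal R_k.\tag{1}$$

A *branch* is a network with hidden widths $m_1,\dots,m_{L-2}$ followed by a single ReLU neuron. We write $\theta=(W_1,\dots,W_{L-1})$ for its weights, $h_\theta$ for its output and $\Pi(\theta)$ for its path vector. Let $\Theta_=$ consist of the branches in which every neuron has an incoming vector of norm one. Define $\Theta_\le$ in the same way with norm at most one. Put

$$\mathcal B=\operatorname{conv}\{\pm h_\theta(X):\theta\in\Theta_=\},\qquad\lambda=\beta/\sqrt{m_{L-1}},$$

and let $\|\cdot\|_{\mathcal B}$ be the gauge of $\mathcal B$. We start from a rescaling that goes back to [1, 2]. All proofs are in the appendix.

**Lemma 1.** *(i) A branch of path norm $\rho$ computes $\rho h_\theta$ for some $\theta\in\Theta_=$. (ii) We have $p_L^*=\min_z\mathcal L(z,y)+\lambda\|z\|_{\mathcal B}$.*

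The constraint in the dual problem is therefore $v\in\lambda\mathcal B^\circ$, where

$$\mathcal B^\circ=\{v:|v^Th_\theta(X)|\le1\text{ for all }\theta\in\Theta_=\}.$$

Branches in $\Theta_\le$ have path norm at most one, so they generate the same set $\mathcal B$. We may thus restrict first-layer weights to the row space of $X$ and assume $d=r$. Then $\Theta_=$ is a product of spheres of total dimension

$$D=m_1(r-1)+\sum_{l=2}^{L-2}m_l(m_{l-1}-1)+m_{L-2}-1.$$

## 3 Parallel networks with $L$ layers

A *pattern* marks each neuron of a branch as on or off for each sample, and gives a sign to each weight outside the first layer. A branch *respects* a pattern if its pre-activations and weights satisfy the corresponding weak inequalities. Index by $i=1,\dots,P$ the patterns that occur on $\Theta_=$, counting zero pre-activations as off and zero weights as positive.

Let $q=rm_1\cdots m_{L-2}$ be the number of paths, and define $\tilde X_i\in\mathbb R^{n\times q}$ as follows. Its entry for sample $s$ and a path from input $j$ is $X_{sj}$ if pattern $i$ has all neurons of that path on for sample $s$. Otherwise the entry is zero. Let $\|\cdot\|_{(i)}$ be the gauge of

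$$\mathcal C_i=\operatorname{conv}\{\Pi(\theta):\theta\in\Theta_\le\text{ respects pattern }i\}\subset\mathbb R^q.$$

**Theorem 1.** *For every depth and all widths, $P=O(n^D)$ and*

$$p_L^*=\min_{z_i,z_i'\in\mathbb R^q}\ \mathcal L\Big(\sum_{i=1}^P\tilde X_i(z_i-z_i'),\,y\Big)+\lambda\sum_{i=1}^P\big(\|z_i\|_{(i)}+\|z_i'\|_{(i)}\big).\tag{2}$$

*Every solution of the convex program (2) yields an optimal network for (1) with at most $n$ nonzero sub-networks.*

The program in [1] corresponds to the case in which taking the convex hull in $\mathcal C_i$ adds no points.

**Proposition 1.** *If $L=3$, each $\|\cdot\|_{(i)}$ is the Euclidean norm restricted to a polyhedral cone, so (2) is an SOCP with $O(n^{m_1r-1})$ blocks, apart from the loss. If $L\ge4$ and $\min\{m_1,m_2\}=1$, problem (1) reduces to this case.*

### 3.1 Polynomial-time training

We have no closed form for the gauges when $L\ge4$. The training problem can nevertheless be solved to high precision.

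**Theorem 2.** *Fix $r$, $L$ and the widths. Let $X,y,\beta$ be rational with total bit length $b$, and suppose the loss can be evaluated to any number of bits in polynomial time. A deterministic algorithm finds rational weights with objective at most $p_L^*+\varepsilon$ in time*

$$O\big(n^D(b+\log(1/\varepsilon))^{c}\big),$$

*where $c$ does not depend on the rank, the depth or the widths.*

A finite dictionary also gives a relative guarantee that is independent of the conditioning of $X$.

**Corollary 1.** *For every $X$ and $\varepsilon\in(0,1)$, there is a matrix $H$ whose $O(n^D\varepsilon^{-D})$ columns are outputs of branches in $\Theta_=$ such that, for all $\mathcal L$, $y$ and $\beta$,*

$$p_L^*\le\min_t\ \mathcal L(Ht,y)+\lambda\|t\|_1\le(1+\varepsilon)p_L^*.$$

### 3.2 Representational power: Three versus four layers

We say that (1) has an *exact SDP* on $X$ if there are a vector $c$ and an affine map $\mathcal M$ such that, for the loss $\frac12\|z-y\|_2^2$,

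$$p_L^*(y)=\inf\{c^Tw:\mathcal M(w,y)\succeq0\}\quad\text{for all }y\in\mathbb R^n.$$

The size and the real coefficients of this program may depend arbitrarily on $X$, $\beta$ and the architecture. The programs in [1] and Proposition 1 are of this kind.

**Theorem 3.** *Let $L\ge4$, $m_1\ge3$ and $m_2\ge2$, with the other widths arbitrary. There is a rational data matrix with $n\le604$ and $d=93$ for which $\mathcal B^\circ$ is not a spectrahedral shadow. On this matrix, (1) has no exact SDP for any $\beta>0$.*

With four layers, several second-layer neurons share the same first-layer weights. Fixing the positions of their breakpoints then imposes multiplicative relations on those weights. We use these relations to make one neuron store all monomials of degree at most eight in two free parameters. A slice of $\mathcal B^\circ$ then encodes polynomial inequalities, and a variant of Scheiderer's obstruction [5] applies. The main work is to force this behavior with a linear functional, against all competing branches of either sign and of the given depth and widths.

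## 4 Related Work

Exact SOCPs were obtained for two layers in [6] and for three-layer parallel networks in [1, 7]. Wang, Ergen and Pilanci [4] proved strong duality at all depths for a Frobenius norm regularizer. Corollary 1 of [1] asserts that the three-layer analysis extends to every depth. Theorem 3 shows that such an extension cannot give an exact SOCP, while Theorem 2 establishes polynomial-time training by another route.

Deep Lasso formulations are known for special architectures, such as narrow networks on one-dimensional data [8]. Completely positive programs describe two-layer networks [9, 10], and the copositive cone of order five or more is not a spectrahedral shadow [11]. Theorem 3 concerns scalar outputs, for which two and three layers do have exact SOCPs.

The closest algorithmic result is due to Myrisiotis [12]. It decides unregularized squared-loss training of one constant-size network with an exponent linear in the number of parameters, also using neuron normalization and polynomial sign conditions. In Theorem 2 the number of sub-networks grows with $n$, the objective is regularized, and the loss is general. Counting activation patterns by polynomial signs is classical [13], and reducing convex training to optimization over one unit appears in [3]. Lemma 2 below adapts the method of [5], using the factorization viewpoint of [14, 15].

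## 5 Concluding Remarks

Path regularized parallel networks of every fixed shape have an exact convex program and can be trained in polynomial time on data of fixed rank. Three is the largest depth at which exact SDPs exist for all widths and data. Proposition 1 and Theorem 3 decide their existence for every architecture except those with $L\ge4$, $m_1=2$ and $m_2\ge2$, which remain open. The constants in Theorem 2 grow quickly with the architecture, so it is a complexity bound and not a practical solver.

## A Appendix

We use the following standard facts. In (F1)–(F3), degrees and numbers of variables are bounded by constants.

- **(F1)** On a real variety of dimension $D$, a family of $s$ polynomials has $O(s^D)$ sign vectors. They can be listed in time $O(s^{D+1})$ times a fixed polynomial in the bit length [16, 17].
- **(F2)** The points of a finite set defined by a first-order formula of bounded size can be approximated in time polynomial in the bit length and the precision, with an absolute exponent [17].
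- **(F3)** A semialgebraic subset of the unit ball, of dimension at most $D$ and bounded description complexity, is covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$ [19].
- **(F4)** Semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic functions are analytic outside a set of lower dimension. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$ [18].
- **(F5)** Spectrahedral shadows are preserved by finite intersections, affine images and affine preimages. The affine functions that are nonnegative on a shadow form a shadow [20].

### A.1 Proof of Lemma 1

Set $\nu_j=1$ for inputs and $\nu_k^2=\sum_jw_{jk}^2\nu_j^2$ for ReLU neurons. If $\nu_k>0$, replace each $w_{jk}$ by $w_{jk}\nu_j/\nu_k$, which gives a unit vector. If $\nu_k=0$, give neuron $k$ any unit vector. By induction, the old output of each neuron $k$ is $\nu_k$ times its new output. This proves (i).

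It also shows that a sub-network computes $\sum_{j=1}^{m_{L-1}}t_jh_{\theta_j}$ with $\theta_j\in\Theta_=$, and has path norm $\|t\|_2\ge\|t\|_1/\sqrt{m_{L-1}}$. Hence $p_L^*$ is at least the minimum in (ii).

That minimum is attained because $\mathcal B$ is compact. Write a minimizer as $z=\sum_kt_kh_{\theta_k}(X)$ with $\sum_k|t_k|=\|z\|_{\mathcal B}$. Eliminating linear dependencies leaves at most $n$ terms without increasing this sum. Realize term $k$ by copying the top neuron of $\theta_k$ exactly $m_{L-1}$ times, with output weights $t_k/m_{L-1}$. The path norm is $|t_k|/\sqrt{m_{L-1}}$, which gives equality. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

Fix a sample, a neuron, and an on/off assignment for the neurons below it. The resulting pre-activation is a polynomial in $\theta$ of degree less than $L$. Together with the coordinates of $\theta$, this gives $O(n)$ polynomials whose signs determine the pattern. By (F1), $P=O(n^D)$.

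If $\theta$ respects pattern $i$, then $h_\theta(X)=\tilde X_i\Pi(\theta)$. Thus $\tilde X_i\mathcal C_i\subset\mathcal B$, and the value of (2) is at least $p_L^*$ by Lemma 1. Conversely, take the optimal decomposition from A.1. Add $|t_k|\Pi(\theta_k)$ to $z_i$ or $z_i'$ according to the sign of $t_k$, where $i$ is the pattern of $\theta_k$. The resulting objective is at most $p_L^*$.

To recover a network, write each $z_i$ as a nonnegative combination of path vectors of branches that respect pattern $i$, with total weight $\|z_i\|_{(i)}$. Do the same for $z_i'$, and proceed as in A.1. This proves Theorem 1.

Let $L=3$. A pattern consists of diagonal 0/1 matrices $D_{1j},D_2$ and signs $s_j$. The path vector has blocks $z_j=w_{2j}w_{1j}$, which satisfy

$$(2D_{1j}-I)Xs_jz_j\ge0,\qquad(2D_2-I)\sum_jD_{1j}Xz_j\ge0,\qquad\|z\|_2\le1.$$

Every such $z$ arises from $w_{2j}=s_j\|z_j\|$ and $w_{1j}=s_jz_j/\|z_j\|$, with $w_{1j}=0$ if $z_j=0$. So these constraints describe $\mathcal C_i$.

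Finally, above a layer of width one, every neuron outputs a nonnegative multiple of that layer's output. By Cauchy–Schwarz, uniform positive weights maximize the multiple. Hence, if $\min\{m_1,m_2\}=1$, then $\mathcal B$ is $\sqrt{m_2\cdots m_{L-2}}$ times its three-layer counterpart. ∎

### A.3 Proof of Theorem 2

**Optimizing over one branch.** We first maximize $v^Th_\theta(X)$ over $\Theta_=$ for rational $v$. We use a rational basis of the row space, which turns the first-layer spheres into ellipsoids.

List the sign vectors $\sigma$ of the polynomials in A.2. On the points with sign vector $\sigma$, the objective equals a polynomial $g_\sigma$. Let $V_\sigma\subset\Theta_=$ be the common zero set of the polynomials that vanish under $\sigma$. These span a space of bounded dimension, so boundedly many of them define $V_\sigma$.

Call $\theta\in V_\sigma$ a *candidate* if it locally maximizes the vector $(g_\sigma(\theta),\theta)$ on $V_\sigma$ in lexicographic order. Each candidate is the unique such maximizer in some rational ball. The candidates therefore form a countable semialgebraic set, which is finite. It is defined by a formula of bounded size, so it has $O(1)$ points and (F2) applies.

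The lexicographically largest global maximizer is a candidate for its own sign vector $\sigma$, because the points with sign vector $\sigma$ are relatively open in $V_\sigma$. Round all $O(n^D)$ candidates to rational points of $\Theta_\le$, evaluate the true objective, and keep the best. The objective has a Lipschitz constant of polynomial bit length. This takes time $O(n^{D+1})$ times a fixed polynomial in the bit lengths and the precision.

**Solving the training problem.** Choose rationals $T\ge\mathcal L(0,y)/\lambda$ and $\rho\ge\max_{\Theta_\le}\|h_\theta(X)\|_\infty$, both at least one. Put $Z=[-\rho T,\rho T]^n$. Evaluating the loss at the vertices of a larger cross-polytope bounds it near $Z$. By convexity, this gives an $\ell_1$-Lipschitz constant $R\ge1$ on $Z$ of polynomial bit length.

For $z\in Z$, $|t|\le T$ and $\theta\in\Theta_\le$, consider the affine function

$$\phi(v)=\mathcal L(z,y)+\lambda|t|+v^T\big(t\,h_\theta(X)-z\big).$$

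For fixed $v$, its minimum over $(z,t,\theta)$ is at most $p_L^*$, by averaging over an optimal decomposition. We can find this minimum within $\varepsilon$, using convex minimization in $z$ [21] and the procedure above for $\pm v$.

Given a level $\ell$, run the central-cut ellipsoid method [21] on $[-R,R]^n$. At a query $v$, compute an approximately minimizing $\phi$. If $\phi(v)\ge\ell$, stop and conclude that $p_L^*\ge\ell-\varepsilon$. Otherwise cut with $\phi\ge\ell$.

If the method does not stop, then after polynomially many cuts $\phi_i$ the remaining region contains no cube of side $\min\{R,\varepsilon/(2n\rho T)\}$. Therefore $\max_v\min_i\phi_i(v)\le\ell+\varepsilon$ on the box. Linear programming duality gives convex weights $\pi_i$ with

$$\sum_i\pi_i\big(\mathcal L(z_i,y)+\lambda|t_i|\big)+R\Big\|\sum_i\pi_i\big(t_ih_{\theta_i}(X)-z_i\big)\Big\|_1\le\ell+\varepsilon.$$

By convexity and the Lipschitz bound, the network $\sum_i\pi_it_ih_{\theta_i}$ has objective at most $\ell+\varepsilon$. Reduce it to $n$ sub-networks as in A.1.

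Bisection on $\ell\in[0,\mathcal L(0,y)]$ gives error $O(\varepsilon)$. Rounding $\lambda$ and the loss values adds another $O(\varepsilon)$, and we rescale $\varepsilon$. The number and bit length of the queries are bounded by fixed polynomials. ∎

### A.4 Proof of Corollary 1

Let $\mathcal A_i$ be the set of outputs of branches in $\Theta_=$ that respect pattern $i$. Its span has dimension at most $q$. Give this span the norm with unit ball $\mathcal B_i=\operatorname{conv}(\pm\mathcal A_i)$. By John's theorem, this norm is within a factor $\sqrt q$ of a Euclidean norm.

The set $\mathcal A_i$ lies in $\tilde X_i\Pi(\Theta_=)$, which has dimension at most $D$ and bounded description complexity within the column space of $\tilde X_i$. By (F3), $\mathcal A_i$ has an $\varepsilon/2$-net $\mathcal N_i\subset\mathcal A_i$ of size $O(\varepsilon^{-D})$. Then $\mathcal B_i\subset\operatorname{conv}(\pm\mathcal N_i)+\frac\varepsilon2\mathcal B_i$. Comparing support functions gives $(1-\frac\varepsilon2)\mathcal B_i\subset\operatorname{conv}(\pm\mathcal N_i)$. Take all net points as the columns of $H$, and use Lemma 1 and $\mathcal L\ge0$. ∎

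### A.5 An obstruction to semidefinite representations

Let $\square=[-1,1]^2$. Below, $p$ ranges over bivariate polynomials of degree at most eight, and $\|p\|_1$ is the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $g_\gamma:\mathbb R^2\to[0,\infty]$ for $0<\gamma<\gamma_0$. Suppose that $(\gamma,t)\mapsto g_\gamma(t)$ is finite and semialgebraic on $(0,\gamma_0)\times\square$, and that $\sup_\square g_\gamma\to0$ as $\gamma\to0$. Then, for all small $\gamma$, no spectrahedral shadow $Q$ satisfies*

$$\{p:\|p\|_1\le1,\ p\le g_\gamma\text{ on }\mathbb R^2\}\subset Q\subset\{p:p\le g_\gamma\text{ on }\square\}.\tag{3}$$

*Proof.* **Small derivatives.** Fix nine pairwise nonparallel unit vectors $e\in\mathbb R^2$. Outside a semialgebraic set $Z$ of dimension at most two, $g$ is analytic in $(\gamma,t)$, and the derivatives $\partial_e^kg$ for $k\le9$ have locally constant signs. By (F4), $\overline Z$ meets $\{\gamma=0\}$ in dimension at most one. So $Z$ misses $(0,\gamma_1)\times U'$ for some $\gamma_1>0$ and some disc $U'\subset\square$.

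On $U'$, each $\partial_e^kg_\gamma$ with $1\le k\le8$ is monotone along $e$. The mean value theorem gives

$$|\partial_e^kg_\gamma(t)|\le\frac2s\sup_{[t-se,\,t+se]}|\partial_e^{k-1}g_\gamma|.$$

Apply this inductively on shrinking discs. The nine directions determine all partial derivatives up to order eight, so $g_\gamma\to0$ in $C^8$ on a fixed disc. Let $U$ be the concentric disc of half its radius.

**Polynomials in $Q$.** For $t_0\in U$, let $T$ be the Taylor polynomial of $g_\gamma$ at $t_0$ of degree seven. Uniformly in $t_0$, we have $\|T\|_1=o(1)$ and

$$g_\gamma(t)-T(t)\ge-o(1)\|t-t_0\|^8\quad\text{on }\mathbb R^2.$$

Near $t_0$ this is Taylor's theorem, and elsewhere it follows from $g_\gamma\ge0$.

The Motzkin polynomial $\mathsf m(s)=s_1^4s_2^2+s_1^2s_2^4-3s_1^2s_2^2+1$ is nonnegative but is not a sum of squares of polynomials [18]. For a small absolute constant $\kappa>0$, put

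$$p_\mu(t)=T(t)-\kappa\|t-t_0\|^8-\kappa\mu^6\,\mathsf m\big((t-t_0)/\mu\big).$$

For small $\gamma$, we have $\|p_\mu\|_1\le1$ and $p_\mu\le g_\gamma$ for all $t_0\in U$ and $\mu\in(0,1]$. Hence $p_\mu\in Q$. Fix such a $\gamma$.

**Sums of squares.** Suppose $Q=\{p:\exists w,\ \mathcal M(p,w)\succeq0\}$. Restrict to the affine hull of the feasible pairs $(p,w)$ and remove the common kernel, so that $\mathcal M$ is strictly feasible. Append a diagonal entry equal to one. For each $t\in\square$, semidefinite duality gives $B(t)\succeq0$ with

$$g_\gamma(t)-p(t)=\langle B(t),\mathcal M(p,w)\rangle=\|\mathcal M(p,w)^{1/2}B(t)^{1/2}\|_F^2$$

for all feasible $(p,w)$. By (F4), we may choose $B$ semialgebraic, and then choose $t_0\in U$ near which $B^{1/2}$ is analytic. Let $V$ be the span of the germs of its entries at $t_0$. Every $g_\gamma-p_\mu$ is a sum of a fixed number of squares from $V$.

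Choose a basis $\phi_i$ of $V$ adapted to the order of vanishing at $t_0$. Its lowest homogeneous Taylor terms $\psi_i$, of degrees $d_i$, are then linearly independent. As $\mu\to0$, uniformly for $\|s\|\le1$,

$$\mu^{-d_i}\phi_i(t_0+\mu s)\to\psi_i(s),\qquad\mu^{-6}(g_\gamma-p_\mu)(t_0+\mu s)\to\kappa\,\mathsf m(s).$$

The functions being squared in the second expression are bounded linear combinations of the rescaled basis. Their coefficients are bounded because the $\psi_i$ are independent. Passing to a subsequence writes $\kappa\mathsf m$ as a sum of squares of polynomials, a contradiction. ∎

### A.6 Proof of Theorem 3

Notation introduced here is local. Put $M=m_1m_2$ and $\Lambda=\sqrt{m_1\cdots m_{L-2}}$. Choose a small rational $\gamma>0$ and set

$$\delta=\gamma^2,\qquad\epsilon=\gamma^4,\qquad\tau=\gamma^6.$$

Afterwards, choose a rational $\eta\in(0,\tau/10)$ that is small in terms of $\gamma$. Constants in $O(\cdot)$ depend only on the architecture. Those in $O_\gamma(\cdot)$ may also depend on $\gamma$, but not on $\eta$. We always assume $\|p\|_1\le1$.

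**Step 1: The data.** Index the 45 monomials of degree at most eight in $t=(t_2,t_3)$ by $\omega$, and write $p=\sum_\omega p_\omega t^\omega$. For each $\omega\ne0$, fix a factorization $t^\omega=t_j\,t^{\omega^-}$ with $j=j(\omega)\in\{2,3\}$. Name the standard basis vectors of $\mathbb R^{92}$ as $e_1,e_2,\zeta_*$, the 45 vectors $\zeta_\omega$, and the 44 vectors $\zeta'_\omega$ with $\omega\ne0$. Put $\xi_1=e_1$, $\xi_2=e_2$ and $\xi_3=-e_2$.

Let $\mathcal F$ consist of the functions on $\mathbb R\times\mathbb R^{92}$ of the form

$$F(u,\xi)=\sigma\frac M\Lambda\,h_\theta(u,\xi/\epsilon),\qquad\sigma=\pm1,\quad\theta\in\Theta_=.$$

A *probe* at $x=(u,\xi)$ evaluates the second difference

$$\nabla_xF=\frac{F(u+\eta,\xi)-2F(u,\xi)+F(u-\eta,\xi)}\eta.$$

We use the 184 probes below. Rows 2–4 occur for $j=2,3$. Rows 6–9 occur for each $\omega\ne0$, in order of increasing degree, with $j=j(\omega)$. The types and the last column are explained in Steps 4 and 5.

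| Row | Point $x$ | Type | Sign $\chi_x$ | Unknown |
|---|---|---|---|---|
| 1 | $(1,\xi_1)$ | $1$ | $+$ | $\alpha_1\cdot e_1$ |
| 2 | $(2,\xi_j)$ | $j$ | $-$ | $\alpha_j\cdot e_2$ |
| 3 | $(1,\xi_j)$ | $\mathrm{mid}_j$ | $-$ | $a_{jk}$, $k\ge2$ |
| 4 | $(1,\xi_j+\zeta_*)$ | $\mathrm{top}_j$ | $+$ | $\alpha_j\cdot\zeta_*$ |
| 5 | $(1+\delta,\xi_1+\zeta_0)$ | $1$ | $+$ | $\alpha_1\cdot\zeta_0$ |
| 6 | $(1,\xi_j+\zeta_{\omega^-})$ | $\mathrm{mid}_j$ | $-$ | $\alpha_j\cdot\zeta_{\omega^-}$ |
| 7 | $(2,\xi_j+\zeta'_\omega-\zeta_{\omega^-})$ | $j$ | $-$ | $\alpha_j\cdot\zeta'_\omega$ |
| 8 | $(1,\xi_j+\zeta_*+\zeta'_\omega)$ | $\mathrm{top}_j$ | $+$ | $\alpha_1\cdot\zeta'_\omega$ |
| 9 | $(1,\xi_1+\tau\zeta_\omega-\zeta'_\omega+(1-2\tau)\zeta_{\omega^-})$ | $1$ | $+$ | $\alpha_1\cdot\zeta_\omega$ |

Let $u_1=-1/m_1$ and $u_0=u_1-\tau/m_1^2$. For a constant $A$ chosen in Step 2, define the affine functionals

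$$\begin{aligned}
\Delta(F)&=M-\frac{F(u_1,-e_1)-F(u_0,-e_1)}{u_1-u_0},\\
E(F)&=\frac{2\Delta(F)}{m_2\epsilon^2}+A\big[F(1,0)-2F(-1,0)\big]+5\sum_{i=1}^3F(1,\xi_i),\\
E_p(F)&=E(F)-\gamma\sum_x\chi_x\nabla_xF+\gamma\sum_\omega p_\omega\big[F(1,\zeta_\omega)-F(1,0)\big].
\end{aligned}$$

They evaluate $F$ at no more than $3\cdot184+7+45=604$ points $(u,\xi)$. The rows of $X$ are the corresponding vectors $(u,\xi/\epsilon)$.

**Step 2: Functions with small $E_p$.** Give each path starting at input $u$ the weight $\sigma M/\Lambda$ times the product of its edge weights. Almost everywhere on a line with $\xi$ fixed, $\partial_uF$ is the total weight of the paths whose neurons all have positive pre-activation. Let $S$ be the sum of the absolute path weights, so that $S\ge M-\Delta$.

Let $b_0$ be the coordinate vector of $u$, and let $b_l=|W_l|^Tb_{l-1}$, with entrywise absolute values. When $S>0$, let $\varphi_{lk}$ be the angle between $b_{l-1}$ and column $k$ of $|W_l|$. Then

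$$(S/M)^2=\prod_{l=1}^{L-1}\operatorname{mean}_k\cos^2\varphi_{lk}.$$

Thus $S\le M$, $\Delta\ge0$ and $|\nabla_xF|\le2M$. If $\Delta\le M/2$, every angle is $O(\sqrt\Delta)$, and induction on $l$ gives

$$\text{each column of }|W_1|=b_0+O(\sqrt\Delta),\qquad|W_l|_{jk}=m_{l-1}^{-1/2}+O(\sqrt\Delta)\quad(l\ge2).\tag{4}$$

For $\Delta>M/2$, (4) is trivial. Consequently $F(u,\xi)=O(1+\sqrt\Delta/\epsilon)$ for bounded $(u,\xi)$, and

$$E_p(F)\ge\frac\Delta{m_2\epsilon^2}+A\big[F(1,0)-2F(-1,0)\big]-C_0,$$

where $C_0>0$ does not depend on $A$. Set $A=C_0+11$.

Now suppose $E_p(F)\le A+10$. Since $|F(\pm1,0)|\le M$, we obtain

$$\Delta=O(\epsilon^2),\qquad F(1,0)-2F(-1,0)\le2-1/A.\tag{5}$$

By (4), all path weights are bounded away from zero in absolute value. A negative path or an inactive neuron therefore lowers the slope by a constant. It follows that all path weights are positive. It also follows that all pre-activations are positive on a subset $G$ of the segment $[u_0,u_1]\times\{-e_1\}$ with at least half its length.

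Define the *sign* of a neuron as the common sign of the edge products from $u$ to that neuron. The top neuron has sign $\sigma$. Let $z^l$ be the vector of pre-activations in layer $l$, each multiplied by its neuron's sign. On $G$, the entries of $z^l$ have the signs of their neurons, $z^1=O(1)$, and $z^l=|W_l|^Tz^{l-1}$ for $l\ge2$. In particular, if a layer has only one sign, all later layers have that sign, and it equals $\sigma$.

Layer 3 has only one sign. Otherwise layer 2 also has both signs. By (4), the entries of $z^l$ differ from one another by $O(\epsilon)\|z^{l-1}\|$. Having both signs then forces $z^2=O(\epsilon)$ and $z^3=O(\epsilon^2)$ on $G$. But on $G$, each entry of $z^3$ equals an affine function of $u$ with slope bounded away from zero. Hence $|G|=O(\gamma^8)$, which contradicts $|G|\ge\gamma^6/(2m_1^2)$.

All weights above layer 3 are therefore positive. So $h_\theta$ is a nonnegative combination of the third-layer outputs $h^3_k$, with total coefficient at most $\Lambda/\sqrt M$ by Cauchy–Schwarz. Thus $F$ is a convex combination of zero and the functions $\sigma\sqrt M\,h^3_k$. Each of the latter is in $\mathcal F$, by copying the neuron and using uniform positive weights above it. Since $E_p(0)>A+10$, we may replace $F$ by one of them without increasing $E_p$. The bounds (5) still hold.

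Let $n_l\ge1$ be the number of neurons of sign $\sigma$ in layer $l$. By (4), $F(1,0)-2F(-1,0)$ equals $n_1n_2+O(\epsilon)$ if $\sigma=1$, and $2n_1n_2+O(\epsilon)$ if $\sigma=-1$. Hence (5) forces $\sigma=1$ and $n_1=n_2=1$. Number the positive neurons first. Then $F$ has the form

$$F_{a,\alpha}=\Big((Z_1)_++\sum_{k\ge2}\min\{Z_k,0\}\Big)_+,\qquad Z_k=a_{1k}(\ell_1)_++\sum_{j\ge2}a_{jk}\min\{\ell_j,0\},$$

where $\ell_j=u-\alpha_j\cdot\xi$, $a_{jk}=1+O(\epsilon)$ and $\alpha_j=O(1)$. The unit path norm becomes

$$\sum_{j,k}a_{jk}^2\big(1+\epsilon^2\|\alpha_j\|^2\big)=M.\tag{6}$$

Conversely, by Lemma 1(i), every $(a,\alpha)$ with $a>0$ that satisfies (6) gives $F_{a,\alpha}\in\mathcal F$. Replacing $(Z_1)_+$ by $Z_1$ does not change this function.

**Step 3: Locating the first layer.** By (6),

$$\Delta(F_{a,\alpha})\ge M-\sum_{j,k}a_{jk}=\frac12\sum_{j,k}(a_{jk}-1)^2+\frac{\epsilon^2}2\sum_{j,k}a_{jk}^2\|\alpha_j\|^2.\tag{7}$$

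When all $a_{jk}=1$, the $Z_k$ coincide and $F_{a,\alpha}=(Z_1)_+$. So, for $a_{jk}=1+O(\epsilon)$ and $\alpha=O(1)$,

$$E(F_{a,\alpha})\ge A+J(\alpha)-O(\epsilon),\tag{8}$$

where

$$J(\alpha)=\sum_j\|\alpha_j\|^2+5\sum_{i=1}^3(v_i)_+,\qquad v_i=1-\alpha_1\cdot\xi_i-\sum_{j\ge2}(\alpha_j\cdot\xi_i-1)_+.$$

Write $x_j=\alpha_j\cdot e_1$ and $x_j'=\alpha_j\cdot e_2$. Note that $x^2\ge4(|x|-1)_+$, with equality only for $x\in\{0,\pm2\}$. Using $5(v)_+\ge2v$ and $5(v)_+\ge4v+|v|$, we get

$$\begin{aligned}
\sum_jx_j^2+5(v_1)_+&\ge1+(x_1-1)^2+\tfrac12\sum_{j\ge2}x_j^2,\\
\sum_jx_j'^2+5(v_2)_++5(v_3)_+&\ge8+x_1'^2+\sum_{j\ge2}\big[x_j'^2-4(|x_j'|-1)_+\big]+|v_2|+|v_3|.
\end{aligned}$$

Thus $J\ge9$. Up to a permutation of the indices $j\ge2$, equality holds only at

$$\alpha_1^*=e_1,\qquad\alpha_2^*=2e_2,\qquad\alpha_3^*=-2e_2,\qquad\alpha_j^*=0\quad(j\ge4).$$

Since $J$ is continuous and coercive, $J(\alpha)\to9$ forces $\alpha\to\alpha^*$ up to such permutations.

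**Step 4: What the probes measure.** Let $N$ be the compact set of solutions of (6) with $|a_{jk}-1|\le10^{-2}$ and $\|\alpha_j-\alpha_j^*\|\le10^{-2}$ for all $j,k$. On $N$, define for $j=2,3$

$$\rho_{jk}=\frac{a_{jk}}{a_{1k}},\qquad\rho_{j0}=\frac{\sum_ka_{jk}}{\sum_ka_{1k}},\qquad t_j=\frac{\rho_{j0}/\rho_{j2}-1+2\tau}\tau.$$

Attach the following equations and numbers $I_x$ to the probes.

| Type | Equations | $I_x(a)$ |
|---|---|---|
| $j\in\{1,2,3\}$ | $\ell_j(x)=0$ | $a_{j1}$ |
| $\mathrm{mid}_j$ | $\ell_1(x)+\rho_{jk}\ell_j(x)=0$ for all $k\ge2$ | $\sum_{k\ge2}(a_{1k}+a_{jk})$ |
| $\mathrm{top}_j$ | $\ell_1(x)+\rho_{j0}\ell_j(x)=0$ | $\sum_{k\ge1}(a_{1k}+a_{jk})$ |

Let $\nu$ be the largest absolute residual of these equations, and let $I=\sum_xI_x$. We claim that, on $N$,

$$\sum_x\chi_x\nabla_xF_{a,\alpha}\le I(a)-\tfrac12\min\{1,\nu/\eta\},\tag{9}$$

with equality if $\nu=0$ and $t\in\square$.

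A slope jump of size $s$ at distance $h$ from a probe contributes $s(1-h/\eta)_+$ to $\nabla_xF$. Near a probe of type 1, $F=a_{11}(\ell_1)_+$. Near a probe of type $j\in\{2,3\}$, $F=a_{11}\ell_1+a_{j1}\min\{\ell_j,0\}$. In these cases $\chi_x\nabla_xF=I_x(1-|\ell_j(x)|/\eta)_+$, as required.

Near a probe of type $\mathrm{mid}_j$ or $\mathrm{top}_j$, the form $\ell_j$ is negative and all other first-layer forms are positive. Hence $Z_k=s_k(u-\mu_k)$ for some $\mu_k$, with $s_k=a_{1k}+a_{jk}$. The function $Z_1+\sum_{k\ge2}\min\{Z_k,0\}$, extended by this formula, is increasing and has a unique zero $u^*$. The slope jumps of $F$ are

- $s_1+\sum_{k\ge2:\,\mu_k>u^*}s_k$ at $u^*$, and
- $-s_k$ at each $\mu_k>u^*$ with $k\ge2$.

For a mid probe, this gives $-\nabla_xF\le\sum_{k\ge2}s_k(1-|\mu_k-1|/\eta)_+$. For a top probe there are two cases. If $\mu_k\le u^*$ for some $k\ge2$, then $\nabla_xF\le I_x-1$. Otherwise $u^*$ is the zero $\mu_0$ of $\sum_kZ_k$, and $\nabla_xF\le I_x(1-|\mu_0-1|/\eta)_+$. The residual with index $k$ is $(1+\rho_{jk})|\mu_k-1|$, so (9) follows.

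If $\nu=0$, row 3 makes $\rho_{jk}$ independent of $k\ge2$. If also $t\in\square$, then $\rho_{j0}\le(1-\tau)\rho_{j2}$. On the line of each mid or top probe, for $k\ge2$,

$$\mu_k-\mu_0=\frac{\big((\alpha_j-\alpha_1)\cdot\xi\big)(\rho_{j2}-\rho_{j0})}{(1+\rho_{j2})(1+\rho_{j0})}\ge\frac\tau3>\eta.$$

So $u^*=\mu_0$, and each probe sees only its intended jumps. This proves equality in (9).

On $N$ we also have $F(1,\zeta_\omega)-F(1,0)=-a_{11}\,\alpha_1\cdot\zeta_\omega$. Define

$$\bar E=E(F_{a,\alpha})-\gamma I(a),\qquad\bar E_p=\bar E-\gamma a_{11}\sum_\omega p_\omega\,\alpha_1\cdot\zeta_\omega.$$

These functions do not involve $\eta$, and they are $O_\gamma(1)$-Lipschitz on $N$. By (9),

$$E_p\ge\bar E_p+\tfrac\gamma2\min\{1,\nu/\eta\}\quad\text{on }N,\tag{10}$$

with equality if $\nu=0$ and $t\in\square$.

**Step 5: Solving the probe equations.** Let $\mathcal V\subset N$ be the set where $\nu=0$. Subtract from each of rows 5–9 the equation of the same type in rows 1–4. On $\mathcal V$, this gives $\alpha_1\cdot\zeta_0=\delta$ and

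$$\begin{gathered}
(\alpha_1+\rho_{j2}\alpha_j)\cdot\zeta_{\omega^-}=0,\qquad\alpha_j\cdot\zeta'_\omega=\alpha_j\cdot\zeta_{\omega^-},\qquad(\alpha_1+\rho_{j0}\alpha_j)\cdot\zeta'_\omega=0,\\
\tau\,\alpha_1\cdot\zeta_\omega=\alpha_1\cdot\zeta'_\omega-(1-2\tau)\,\alpha_1\cdot\zeta_{\omega^-}.
\end{gathered}$$

Therefore $\alpha_1\cdot\zeta_\omega=t_j\,\alpha_1\cdot\zeta_{\omega^-}$. By induction,

$$\alpha_1\cdot\zeta_\omega=\delta t^\omega\qquad\text{and}\qquad\bar E_p=\bar E-\gamma\delta a_{11}p(t)\qquad\text{on }\mathcal V.\tag{11}$$

The system is triangular. Each equation is affine in the unknown listed for it in Step 1, with a coefficient of absolute value at least $\tau$. That unknown occurs in no earlier equation. The equations in row 6 coincide for all $k\ge2$ once row 3 holds.

Starting from a point of $N$ with small $\nu$, we can therefore solve the equations in order, changing each unknown by $O_\gamma(\nu)$. Multiplying $a$ by a factor $1+O_\gamma(\nu)$ then restores (6) and preserves the equations. In particular, if $\nu<\eta$ and the starting point is within $10^{-3}$ of $(\mathbf1,\alpha^*)$, there is a point of $\mathcal V$ at distance $O_\gamma(\nu)$.

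**Step 6: The function $g_\gamma$.** Put $c=\min_N\bar E$ and

$$g_\gamma(t)=\inf\Big\{\frac{\bar E(a,\alpha)-c}{\gamma\delta a_{11}}:(a,\alpha)\in\mathcal V,\ t(a,\alpha)=t\Big\}\in[0,\infty].$$

This function does not depend on $\eta$, and it is semialgebraic in $(\gamma,t)$ where finite. We show that $g_\gamma=O(\gamma)$ on $\square$.

Given $t\in\square$, start from $\alpha^*$ and $a_{jk}=1$, except that $a_{j1}=1-m_2\tau(2-t_j)$ for $j=2,3$. Rows 1–3 hold, and the parameters of Step 4 equal the given $t$. Solve the remaining rows. Row 4 gives $\alpha_j\cdot\zeta_*=O(\tau)$, and the equations in Step 5 show that the other $\zeta$ and $\zeta'$ coordinates are $O(\delta)$. Hence $\sum_j\|\alpha_j\|^2=9+O(\delta^2)$.

On the segment $[u_0,u_1]\times\{-e_1\}$, we have $\ell_1=u+1>0$ and $\ell_j=u<0$ for $j\ge2$. Moreover, $Z_k=m_1u+1\le0$ for $k\ge2$, and

$$\sum_kZ_k=m_2\big[m_1u+1+\tau|u|(4-t_2-t_3)\big]\ge m_2\tau/m_1>0.$$

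So $F$ has slope $\sum_{j,k}a_{jk}$ on the whole segment. Rescale $a$ by a factor $1+O(\tau)$ to satisfy (6). The result lies in $\mathcal V$ and gives equality in (7). It also has $F(1,0)=1+O(\tau)$, $F(-1,0)=0$ and $F(1,\xi_i)=O(\tau)$. Since $\tau^2/\epsilon^2=\delta^2=\gamma^4$,

$$\bar E=A+9-\gamma I(\mathbf1)+O(\gamma^4).$$

At a minimizer of $\bar E$ on $N$, this upper bound forces $\Delta=O(\epsilon^2)$. Then (7) gives $a_{jk}=1+O(\epsilon)$, and (8) gives $c\ge A+9-\gamma I(\mathbf1)-O(\gamma^4)$. It follows that $c=A+9+O(\gamma)$ and that $g_\gamma(t)=O(\gamma^4/(\gamma\delta))=O(\gamma)$ on $\square$.

**Step 7: Conclusion.** Let

$$Q=\{p:\|p\|_1\le1,\ E_p(F)\ge c\text{ for all }F\in\mathcal F\}.$$

The second inclusion in (3) follows from (11) and the equality case of (10).

For the first inclusion, let $\|p\|_1\le1$ and $p\le g_\gamma$ on $\mathbb R^2$. By (11), $\bar E_p\ge c$ on $\mathcal V$. Suppose that $E_p(F)<c$ for some $F\in\mathcal F$. By Step 2 we may take $F=F_{a,\alpha}$ with $a_{jk}=1+O(\epsilon)$ and $\alpha=O(1)$. Then $E(F)\le A+9+O(\gamma)$. By Step 3, after a permutation, $(a,\alpha)$ is within $10^{-3}$ of $(\mathbf1,\alpha^*)$ once $\gamma$ is small. This holds uniformly in $p$ and $\eta$.

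On $N$ we have $\bar E_p\ge c-\gamma/4$, so (10) forces $\nu<\eta$. Step 5 and the Lipschitz bound now give $\bar E_p(a,\alpha)\ge c-O_\gamma(\nu)$. By (10),

$$E_p(F)\ge c-O_\gamma(\nu)+\frac{\gamma\nu}{2\eta}\ge c$$

when $\eta$ is small enough, a contradiction. Thus (3) holds, and by Lemma 2, $Q$ is not a spectrahedral shadow.

We can write $E_p(F)=E(0)-\sigma v_p^Th_\theta(X)$, where $v_p$ is affine in $p$ and $E(0)>c$. Hence

$$Q=\{p:\|p\|_1\le1,\ v_p\in(E(0)-c)\,\mathcal B^\circ\}.$$

By (F5), $\mathcal B^\circ$ is not a spectrahedral shadow.

Finally, for the squared loss, Lemma 1 gives $p_L^*(y)=\min_z\frac12\|z-y\|_2^2+\lambda\|z\|_{\mathcal B}$. The convex conjugate of this function is finite exactly on $\lambda\mathcal B^\circ$, so the slopes of its affine minorants form the set $\lambda\mathcal B^\circ$. If an exact SDP existed, (F5) would make the set of these minorants a spectrahedral shadow, and hence also $\mathcal B^\circ$. ∎
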